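# Nonparametric EM can Fail to Converge on Perfectly Separated Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The npEM algorithm fits a mixture of product distributions by alternating Bayes' rule with weighted kernel density estimation. It is simple and needs no parametric model for the components. However, it is not a true EM algorithm, and it has been unknown whether it converges or improves any objective. We answer both questions negatively. In every dimension $r\ge2$, we construct a correctly specified mixture of two perfectly separated clusters on which, with high probability, every fixed point of npEM has two identical components. The iterates fail to converge from the true labels and from almost every other initialization, and no continuous objective increases strictly under the update. The result uses the Gaussian kernel, with either a fixed bandwidth or the standard rule of thumb.

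## 1 Introduction

Mixture models can be learned without parametric assumptions if the coordinates are independent within each component [1]. With three or more coordinates, such a mixture is identifiable whenever the component marginals are linearly independent in every coordinate [2]. A standard method for fitting these models is the npEM algorithm of Benaglia, Chauveau and Hunter [3], which builds on [4] and is distributed in the `mixtools` package [5]. It keeps the E-step of EM and estimates each component density by a weighted kernel density estimate.

A kernel density estimate does not maximize the expected complete-data likelihood, so the ascent argument for EM does not apply. Does npEM ascend some other objective? If not, does it at least converge? To our knowledge, both questions have been open since the algorithm appeared in 2009.

The closest prior work obtains a guarantee by changing the algorithm. Levine, Hunter and Chauveau [6] insert the nonlinear smoother of [7] and prove that the resulting method monotonically improves a smoothed likelihood (see also the survey [8]). The two methods behave similarly in experiments, but that theorem does not cover npEM. Linear smoothing also appears in the EMS algorithm for indirect estimation [9], for which fixed points are known to exist [10, 11]. In EMS the component densities are given, whereas npEM must learn them.

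Our main contribution is to show that npEM need not converge and has no ascent property. The failure is global: it covers almost every initialization, on i.i.d. data from the model being fitted. The key observation is that kernel averaging can reverse the apparent sign of a correlation in one coordinate while preserving it in another. One coordinate then tries to agree with the other, which tries to disagree.

The resulting motion resembles the outward spiral of multiplicative weights in zero-sum games [12]. Our proof also borrows invasion-rate arguments from population dynamics [13] and the principle that unstable fixed points attract only a null set [14]. We prove the versions that we need.

## 2 Preliminaries

We observe $x_1,\dots,x_n\in\mathbb R^r$ and fit the density $\lambda\prod_kf_{1k}(x_k)+(1-\lambda)\prod_kf_{2k}(x_k)$. The algorithm stores a vector $p\in[0,1]^n$, where $p_i$ is the probability that point $i$ belongs to component 1. A bar denotes the average over the sample, and $\phi_h$ is the $N(0,h^2)$ density. One step of npEM computes
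$$\lambda=\bar p,\qquad f_{1k}(x)=\frac{\sum_ip_i\,\phi_h(x-x_{ik})}{n\lambda},\qquad f_{2k}(x)=\frac{\sum_i(1-p_i)\,\phi_h(x-x_{ik})}{n(1-\lambda)},$$
and returns
$$F(p)_i=\frac{\lambda\prod_kf_{1k}(x_{ik})}{\lambda\prod_kf_{1k}(x_{ik})+(1-\lambda)\prod_kf_{2k}(x_{ik})}.$$
The map $F$ is defined when $0<\bar p<1$ and takes values in $(0,1)^n$. The iterates are $p^{t+1}=F(p^t)$. Every constant vector is a fixed point. We call these fixed points *degenerate*, because their two components are identical.

The usual default for the bandwidth is Silverman's rule applied to the $nr$ pooled values:
$$\hat h=0.9\,\min\{\mathrm{SD},\ \mathrm{IQR}/1.34\}\,(nr)^{-1/5}.$$

Products and quotients of vectors are entrywise. We write $\|\cdot\|$ for the maximum norm and its operator norm. A prime denotes the value after one step.

## 3 Analyzing npEM

### 3.1 What does one step of npEM do?

Let $K_k(i,i')=\exp(-(x_{ik}-x_{i'k})^2/2h^2)$, and let $W_k$ be $K_k$ with its rows normalized to sum to one. The vectors
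$$\pi_{1k}=W_kp,\qquad \pi_{2k}=1-W_kp$$
give the local share of each component, as seen in coordinate $k$. Their entries lie in $(0,1)$. Define $d_k=(W_kp-\lambda)/(\lambda(1-\lambda))$. At the data points, the component densities divided by the unweighted kernel estimate are
$$\rho_{1k}=\frac{\pi_{1k}}{\lambda}=1+(1-\lambda)d_k,\qquad \rho_{2k}=\frac{\pi_{2k}}{1-\lambda}=1-\lambda d_k.$$
We call $(\lambda,d)$ the *state*, where $d=(d_1,\dots,d_r)$. Put
$$D=\lambda\prod_k\rho_{1k}+(1-\lambda)\prod_k\rho_{2k},\qquad U=\frac{\prod_k\rho_{1k}-\prod_k\rho_{2k}}{D}.$$
Then $F(p)=\lambda+\lambda(1-\lambda)U$, so
$$\lambda'=\lambda+\lambda(1-\lambda)\bar U,\qquad d_k'=\frac{W_kU-\bar U}{V},\qquad V=(1+(1-\lambda)\bar U)(1-\lambda\bar U).\tag{1}$$
In terms of the shares of component $z\in\{1,2\}$, the same step reads
$$\pi_{zk}'=W_k(\pi_{zk}R_{zk}),\qquad R_{zk}=\frac{\prod_{l\ne k}\rho_{zl}}{D}.\tag{2}$$
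Each share is reweighted by the evidence from the other coordinates and then averaged. When $r=1$ only the averaging remains: $F(p)=W_1p$, and the iterates converge because $W_1$ is a positive stochastic matrix.

### 3.2 npEM can fail to converge

Convergence fails in every higher dimension.

**Theorem 1.** *For every $r\ge2$ there are constants $c_*,h_0>0$ and two-component mixtures of product densities $P_h$, $0<h\le h_0$, with the following properties. The weights are equal. The component densities are smooth, compactly supported, and linearly independent in every coordinate. In the first coordinate, their supports are at distance at least 1.*

*Draw $n$ i.i.d. points from $P_h$ and run npEM with bandwidth $h$. With probability tending to one as $n\to\infty$:*

*(a) Every fixed point is degenerate.*

*(b) When $p^0$ is the vector of true labels, and also for Lebesgue-almost every $p^0\in[0,1]^n$,*
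$$\limsup_{t,t'\to\infty}\ \frac1n\sum_{i=1}^n|p_i^t-p_i^{t'}|\ \ge\ c_*.$$

*(c) No continuous $\Psi:(0,1)^n\to\mathbb R$ satisfies $\Psi(F(p))>\Psi(p)$ whenever $F(p)\ne p$.*

*The same conclusions hold for the bandwidth $\hat h$ when the data are drawn from $P_{h_n}$, for a suitable sequence $h_n\asymp n^{-1/5}$.*

Rescaling the data gives the result for any fixed bandwidth. For $r\ge3$ the mixture is identifiable by [2]. In part (c), the objective may depend on the data and the bandwidth in any way.

### 3.3 How can averaging reverse a correlation?

We now define $P_h$, using small constants $0<\delta\ll\varepsilon$. Let
$$o=(0,2,3),\qquad w=(1-120\varepsilon,\ 60\varepsilon,\ 60\varepsilon),\qquad \mu=(-13,15,-1),$$
with entries indexed by a *site* $j\in\{0,1,2\}$. Draw a uniform sign $s$, where $s=+1$ means component 1. Then draw a *group* $u\in\{\pm1\}$ and a site $j$ with probability $(w_j+\varepsilon su\mu_j)/2$. Set
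$$X_1=s+\xi_1,\qquad X_2=u+o_jh\sqrt{2\log2}+\xi_2,\qquad X_k=(-1)^k+s\delta h/10+\xi_k\quad(k\ge3).$$
The $\xi_k$ are independent, with a smooth density supported in $[-\delta h/10,\delta h/10]$. The coordinates are independent given $s$. In each coordinate the two component densities differ, so they are linearly independent.

Call $(s,u,j)$ the *type* of a point. It has probability $\omega(s,u,j)=(w_j+\varepsilon su\mu_j)/4$. For small $h$, the kernels are close to the *ideal kernels*
$$\mathbf 1[s=s']\quad(k=1),\qquad \mathbf 1[u=u']\,\kappa_{jj'}\quad(k=2),\qquad 1\quad(k\ge3),$$
where $\kappa_{jj'}=2^{-(o_j-o_{j'})^2}$. We call a sample *$\delta$-regular* if all type frequencies and all kernel entries are within $\delta$ of these ideal values.

In group $u=+1$, the surplus of component 1 at site $j$ is proportional to $\mu_j$. After kernel averaging, the relative surplus seen from site $j$ is, to first order in $\varepsilon$, proportional to $y_j=(\kappa\mu)_j/\kappa_{j0}$. Explicitly,
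$$y=\left(-\tfrac{6177}{512},\ 219,\ 3315\right).$$
Let $\Gamma=\sum_j\kappa_{0j}\mu_j(y_j-y_0)$. Direct calculation gives $y_0^2\approx145.55$, $\mu^\top y\approx126.84$ and $\Gamma\approx210.12$. The proof uses the following relations:
$$\sum_j\mu_j=1,\qquad y_0<0,\qquad 0<\mu^\top y<y_0^2<2\Gamma.\tag{3}$$

The first two express the reversal. Counted point by point, group $+1$ has a surplus of component 1. Seen through the kernel from site 0, where almost all points lie, it has a deficit. If $d_1\approx as$ and $d_2\approx bu$ are small, then to leading order
$$a'\approx a+\varepsilon b,\qquad b'\approx b-\varepsilon|y_0|a,$$
which is a rotation. The remaining inequalities prevent the iterates from settling elsewhere.

### 3.4 Why do the iterates never settle?

Fix a $\delta$-regular sample, and view $s$ and $u$ as vectors in $\mathbb R^n$. Let $E^0$ be the average that gives weight $1/4$ to each of the four types $(s,u,0)$, spread equally over the points of that type. Decompose
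$$d=(as,\ bu,\ 0,\dots,0)+e,\qquad a=E^0[sd_1],\quad b=E^0[ud_2],\quad A=|a|+|b|.$$
Let $\mathcal C$ be the set of states with $A>0$ and $\|e\|\le\sqrt\varepsilon A$.

Below, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $r$. We first fix $\varepsilon$ sufficiently small. We then choose $c_1$, $\lambda_0$ and $c_2$ in that order. Each lemma holds for all sufficiently small $\delta$, and no constant depends on $n$. The proofs are in Appendix A.

The first lemma says that an orbit either enters $\mathcal C$ for good or collapses geometrically.

**Lemma 2.** *If a state is in $\mathcal C$, then so is the next, with $cA\le A'\le CA$ and $\|e'\|\le C\varepsilon A'$. If the next state is not in $\mathcal C$, then $\|d'\|\le\|d\|/2$. The state of the true labels is in $\mathcal C$.*

An orbit in $\mathcal C$ could converge in three ways: the components could merge, one could vanish, or they could settle on distinct limits. The next three lemmas exclude these in turn.

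**Lemma 3.** *There is $c_1>0$ such that every orbit in $\mathcal C$ has $\|d^t\|\ge c_1$ for all large $t$.*

**Lemma 4.** *There is $\lambda_0>0$ such that every orbit in $\mathcal C$ has $\lambda^t\in[\lambda_0,1-\lambda_0]$ infinitely often.*

**Lemma 5.** *There is $c_2>0$ such that no orbit starting from a state with $\lambda\in[\lambda_0,1-\lambda_0]$ and $\|d\|\ge c_1$ stays within distance $c_2$ of that state forever.*

Finally, collapse is exceptional.

**Lemma 6.** *If $J=\sum_kW_k-\frac{r-1}{n}\mathbf 1\mathbf 1^\top$ is invertible, then the orbit of almost every $p^0$ enters $\mathcal C$.*

**Proof of Theorem 1.** For small $h$, the law of large numbers makes the sample $\delta$-regular with probability tending to one.

For Silverman's rule, let $h_n\to0$. The pooled values concentrate at $\pm1$, each with limiting frequency at least $1/3$. Hence $\mathrm{IQR}\to2$ and $\mathrm{SD}\to\sigma$ in probability, where $\sigma\in(0,1]$ depends only on $r$. With probability tending to one, the minimum in $\hat h$ is attained by SD. Taking $h_n=0.9\sigma(nr)^{-1/5}$ gives $\hat h/h_n\to1$, so the sample is again $\delta$-regular.

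Whether the bandwidth is fixed or proportional to SD, $\det J$ is analytic on the connected set of nonconstant data arrays. Consider an array whose $r$ columns coincide and have distinct entries. Then $J\mathbf 1=\mathbf 1$, and modulo constant vectors $J$ acts as $rW_1$. This is invertible because Gaussian Gram matrices are positive definite. So $\det J$ is not identically zero, and $J$ is almost surely invertible.

Now take an orbit that enters $\mathcal C$. By Lemmas 3 and 4, it satisfies the hypotheses of Lemma 5 at arbitrarily late times. The entries of $W_k$ are $O(1/n)$. Thus, on $\{\lambda_0/2\le\bar p\le1-\lambda_0/2\}$, the state is Lipschitz in $p$ for the norm $\frac1n\sum_i|p_i|$, uniformly in $n$. Lemma 5 therefore gives the inequality in (b). Lemmas 2 and 6 show that it applies to the stated initializations.

A nondegenerate fixed point has $d\ne0$, since $d=0$ makes $F(p)$ constant. By Lemma 2 it lies in $\mathcal C$, which contradicts the preceding paragraph. This proves (a).

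For (c), Lemmas 3 and 4 show that the orbit of the true labels has a limit point with $0<\lambda<1$. Its image $q\in(0,1)^n$ under $F$ is also a limit point, and $q$ is nonconstant by Lemma 3. If $\Psi$ existed, the monotone sequence $\Psi(p^t)$, $t\ge1$, would converge to both $\Psi(q)$ and $\Psi(F(q))$. These differ, because $F(q)\ne q$ by (a). ∎

## 4 Can npEM be Fixed?

Theorem 1 rules out several natural repairs. Random restarts from a continuous distribution fail by (b). Damping or extrapolation that preserves the fixed points cannot reach a useful one, by (a). A repair must therefore change the fixed-point equation.

The method of [6] does so. In the E-step, it replaces each $f_{zk}$ by $\exp(\phi_h*\log f_{zk})$, which yields a monotone algorithm. Part (c) shows that a strict ascent property could not have been obtained for npEM itself by finding a better objective.

## 5 Conclusion

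We showed that npEM can fail to converge, and can have no useful fixed point, even when the model is correct and one coordinate reveals every label.

One limitation is that our constants are poor. The required sample is very large, the guaranteed oscillation is small, and we assume exact arithmetic. The theorem therefore does not predict how often the failure is visible in practice. A second limitation is that the example has structure at the scale of the bandwidth, and below that scale in coordinates $k\ge3$. It leaves open whether npEM converges for one fixed smooth mixture when $n\to\infty$ and the bandwidth shrinks.

## A Analysis

### A.1 Basic estimates

**Ideal operators.** Take $\delta\le\varepsilon$, so that every type occurs. Spread the mass $\omega(s,u,j)$ equally over the points of each type, and let $E^\varepsilon$ be the resulting average. Let $W_k^\varepsilon$ be the row-normalized averaging operator built from these weights and the ideal kernel. Setting $\varepsilon=0$ gives $E^0$ and operators $W_k^0$.

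Every point of type $(s,u,j)$ has kernel value at least $c$, in every coordinate, with all points of type $(s,u,0)$. These make up at least $1/5$ of the sample. Hence all row normalizers are bounded below, the entries of $W_k$ are $O(1/n)$, and
$$\|W_k-W_k^\varepsilon\|=O(\delta),\qquad \|W_k^\varepsilon-W_k^0\|=O(\varepsilon).$$
The same bounds relate the sample average, $E^\varepsilon$ and $E^0$. For any vector $U$,
$$(W_k^0U-E^0U)_{k\le r}=\big(sE^0[sU],\ uE^0[uU],\ 0,\dots,0\big).\tag{4}$$

**Denominators.** The entry bound gives $0\le\rho_{zk}\le C$, so $\|d\|\le C$ and $D\le C$.

For each $(s,u)$, some component $z$ has average posterior at least $1/2$ on type $(s,u,0)$. Its weight is at least $c$, and so are all its $\rho_{zk}$ on the types $(s,u,j)$. Hence $D\ge c$.

Each component $z$ puts at least a quarter of its posterior mass on some pair $(s,u)$. Then $\prod_k\rho_{zk}\ge c$ on type $(s,u,0)$. The two factors of $V$ are the sample averages of $\prod_k\rho_{zk}/D$ for $z=1,2$, and they equal $\lambda'/\lambda$ and $(1-\lambda')/(1-\lambda)$. Both therefore lie in $[c,C]$.

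It follows that $\|U\|\le C\|d\|$. By (1), every state after the first is within $O(\delta)$ of a *reduced state*: one in which $d_1=as$, $d_2$ depends only on $(u,j)$, and $d_k=0$ for $k\ge3$.

**Averaging within a group.** Define
$$M_{jl}=\frac{\kappa_{jl}w_l}{(\kappa w)_j},\qquad \nu_j=\frac{w_j(\kappa w)_j}{w^\top\kappa w},\qquad \psi_j=\frac{\varepsilon\mu_j}{w_j},\qquad Q=M-\mathbf 1\nu^\top,\qquad\beta=\nu^\top\psi.$$
On group $u$, the operator $W_2^\varepsilon$ applies $M$ to the conditional averages given $(u,j)$. We have $\nu^\top M=\nu^\top$, $|\psi_j|\le1/4$ and $E^\varepsilon[s\mid u,j]=u\psi_j$. The definitions also give
$$Q=O(\varepsilon),\qquad M\psi=\varepsilon y+O(\varepsilon^2),\qquad \nu_j\psi_j=\varepsilon\kappa_{0j}\mu_j+O(\varepsilon^2),\qquad\beta=\varepsilon y_0+O(\varepsilon^2).\tag{5}$$
The quantities $\nu_1$, $\nu_2$ and $M\operatorname{diag}(\psi)$ are $O(\varepsilon)$.

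**Growth of shares.** Fix a component $z$ and a group $u$. Let $m_j>0$ be the minimum of $\pi_{z2}$ over the points in group $u$ at site $j$. Suppose $R_{z2}$ is within $O(\eta)$ of a function $R$ of the type, where $\eta\ge\delta$. Dropping the contribution of the other group in (2) gives
$$m_j'\ \ge\ \sum_l\big(M_{jl}\,E^\varepsilon[R\mid u,l]-C\eta\big)_+\,m_l.\tag{6}$$
Likewise, if $R_{z1}$ is within $O(\eta)$ of $R$, the minimum $m$ of $\pi_{z1}$ over the points with sign $s$ satisfies
$$m'\ge(E^\varepsilon[R\mid s]-C\eta)\,m.\tag{7}$$

### A.2 Proof of Lemma 2

By (1) and (4),
$$\|e'\|\le C\varepsilon\|d\|,\qquad (a',b')=\frac{(E^0[sU],\,E^0[uU])}{V}+O(\varepsilon\|d\|).\tag{8}$$
If the next state is outside $\mathcal C$, then $A'\le\|e'\|/\sqrt\varepsilon$. Hence $\|d'\|\le C\sqrt\varepsilon\|d\|\le\|d\|/2$.

Suppose the current state is in $\mathcal C$. Removing $e$ changes $U$ and $D$ by $O(\sqrt\varepsilon A)$. After this removal, with $q=\lambda(1-\lambda)ab$,
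$$D=1+qsu,\qquad U=\frac{as+bu+(1-2\lambda)ab\,su}{1+qsu}.$$
The lower bound on $D$ gives $|q|\le1-c$. Also,
$$E^0[sU]=a\,\frac{1-\lambda(1-\lambda)b^2}{1-q^2},\qquad E^0[uU]=b\,\frac{1-\lambda(1-\lambda)a^2}{1-q^2}.$$
If $|a|\ge|b|$, then $\lambda(1-\lambda)b^2\le|q|$, so the first expression has modulus at least $cA$. Otherwise the second does. Now (8) gives $cA\le A'\le CA$ and $\|e'\|\le C\varepsilon A'$, so the next state is in $\mathcal C$.

For the true labels $p=(1+s)/2$, we have $d=(2s,0,\dots,0)+O(\varepsilon)$, which is in $\mathcal C$. ∎

### A.3 Proof of Lemma 3

Define $L^\varepsilon d=\big(W_k^\varepsilon\sum_ld_l-E^\varepsilon\sum_ld_l\big)_{k\le r}$. Since $U=\sum_ld_l+O(\|d\|^2)$, equation (1) gives, uniformly in $\lambda$,
$$d'=L^\varepsilon d+O\big((\delta+\|d\|)\|d\|\big).\tag{9}$$

**Step 1: an unstable pair of eigenvalues.** On vectors $d=(as,uv_j,0,\dots,0)$ with $v\in\mathbb C^3$, the operator $L^\varepsilon$ acts as
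$$(a,v)\mapsto\big(a+\varepsilon\mu^\top v,\ M(v+a\psi)\big).$$
A number $\Lambda$ outside the spectrum of $M$ is therefore an eigenvalue if
$$\Lambda-1=\varepsilon\mu^\top(\Lambda-M)^{-1}M\psi=\frac{\varepsilon\beta}{\Lambda-1}+\varepsilon\mu^\top(\Lambda-Q)^{-1}Q\psi.$$
Put $\Lambda=1+\varepsilon\zeta$ with $|\zeta|\le5$. By (5), this equation becomes
$$\zeta^2-\varepsilon(\mu^\top y-y_0)\zeta-\beta/\varepsilon=O(\varepsilon^2),$$
with an error that is analytic in $\zeta$. The number $\beta/\varepsilon=y_0+O(\varepsilon)$ is real and negative. Rouché's theorem gives two conjugate roots
$$\zeta=\tfrac\varepsilon2(\mu^\top y-y_0)\pm i\sqrt{-\beta/\varepsilon}+O(\varepsilon^2).$$
By (3), $|\Lambda|^2=1+\varepsilon^2(\mu^\top y-2y_0)+O(\varepsilon^3)>1$.

**Step 2: repulsion inside $\mathcal C$.** By (4), $L^0$ is a projection onto the plane $\{(as,bu,0,\dots,0)\}$. Also $\|L^\varepsilon-L^0\|=O(\varepsilon)$. Let $\Pi$ be the spectral projection of $L^\varepsilon$ for the disc of radius $1/2$ about 1. The resolvent integral gives $\|\Pi-L^0\|=O(\varepsilon)$. So $\Pi$ has rank two, and its range is the invariant plane from Step 1.

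Choose a norm on this plane in which $L^\varepsilon$ multiplies lengths by $|\Lambda|$, and let $N(d)$ be the length of $\Pi d$. On $\mathcal C$ we have $\|\Pi d-d\|\le C\sqrt\varepsilon\|d\|$. Hence $N(d)$ is comparable to $\|d\|$ there. The comparison constants do not depend on $n$, because the eigenvectors are fixed functions of the type.

By (9), for small $\delta$ there is $N_0>0$ such that, in $\mathcal C$,
$$N(d)\le N_0\quad\Longrightarrow\quad N(d')\ge\tfrac12(1+|\Lambda|)\,N(d).$$
So $N$ eventually exceeds $N_0$. By Lemma 2, one step reduces $N$ by at most a constant factor. Thus $N$ afterwards stays above a fixed multiple of $N_0$. ∎

### A.4 Proof of Lemma 4

For small $\lambda_0$, the bounds on $\lambda'/\lambda$ and $(1-\lambda')/(1-\lambda)$ prevent a jump between $(0,\lambda_0)$ and $(1-\lambda_0,1)$. Exchanging the components preserves $\mathcal C$. It therefore suffices to exclude an orbit with $\lambda^t\le\lambda_0$ for all large $t$.

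Shift time so that $\lambda\le\lambda_0$, $\|d\|\ge c_1$ and $\|e\|\le C\varepsilon A$ hold throughout, and every state is within $O(\delta)$ of a reduced state. Let $\eta=\delta+\lambda_0$, and require $\eta\le\varepsilon^2c_1$. Errors of order $\eta$ are then $O(\varepsilon^2A)$.

**Step 1: $a$ carries a fixed fraction of the amplitude.** We have
$$U=(1+as)(1+d_2)-1+O(\eta),\qquad d_2=bu+O(\varepsilon A).$$
Put $\alpha=1+E^\varepsilon d_2$ and $\chi=E^\varepsilon[sd_2]$. Then $\alpha=1+O(\varepsilon A)$. Since $d_2$ depends only on $(u,j)$ up to $O(\delta)$,
$$\chi=\tfrac\varepsilon2\sum_{u,j}u\mu_jd_2(u,j)+O(\delta)=\varepsilon b+O(\varepsilon^2A).$$
Up to $O(\eta)$, equation (1) gives $V=\alpha+a\chi$ and $a'V=a\alpha+\chi$. Together with (8), this yields
$$a'=a+\varepsilon b(1-a^2)+O(\varepsilon^2A),\qquad b'=b+O(\varepsilon A).\tag{10}$$
Hence $a'b'-ab=\varepsilon b^2+O(\varepsilon|a|A+\varepsilon^2A^2)$. The left side telescopes and $ab$ is bounded. Using $A^2\le2a^2+2b^2$ and the arithmetic–geometric mean inequality, we obtain
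$$\sum_{t<T}A_t^2\le C\sum_{t<T}a_t^2+C/\varepsilon.\tag{11}$$

**Step 2: the small component grows.** Here $R_{12}=1+as+O(\eta)$ and $|a|\le2$. Every entry of $M\operatorname{diag}(1+ua\psi)$ is at least $c\varepsilon$. For component 1 in group $u$, inequality (6) therefore gives
$$m^{t+1}\ge(1-C\eta/\varepsilon)\,M\big((1+ua_t\psi)\,m^t\big).$$
Define $g^0=\mathbf 1$ and
$$\gamma_t(u)=1+ua_t\,\nu^\top(\psi g^t),\qquad g^{t+1}=M\big((1+ua_t\psi)g^t\big)/\gamma_t(u).$$
Then $\nu^\top g^t=1$ for all $t$, and
$$1\ge\nu^\top m^T\ge(1-C\eta/\varepsilon)^T\,\big(\min_jm_j^0\big)\prod_{t<T}\gamma_t(u).\tag{12}$$

The recursion for $g^t$ can be written as
$$\gamma_t(u)(g^{t+1}-\mathbf 1)=Q(g^t-\mathbf 1)+ua_tQ(\psi g^t).$$
By (5), the bound $A_{t-1}\le CA_t$, and induction,
$$g^{t+1}=\mathbf 1+\varepsilon ua_t(y-y_0\mathbf 1)+O(\varepsilon^2A_t).$$
Equation (10) gives $a_{t-1}=a_t+O(\varepsilon A_t)$. Thus, for $t\ge1$,
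$$\gamma_t(u)=1+ua_t\beta+\varepsilon^2\Gamma a_t^2+O(\varepsilon^3A_t^2).$$
The terms that are odd in $u$ cancel between the two groups:
$$\log\big(\gamma_t(+1)\gamma_t(-1)\big)=\varepsilon^2(2\Gamma-y_0^2)a_t^2+O(\varepsilon^3A_t^2).$$
By (3) and (11), the sum over $t<T$ is at least $c\varepsilon^2c_1^2T-C$. Multiply the two inequalities (12). If $\eta$ is a sufficiently small multiple of $\varepsilon^3c_1^2$, the right side tends to infinity, a contradiction. ∎

### A.5 Proof of Lemma 5

Suppose there are counterexamples with $\delta\to0$ and $c_2\to0$. Along a subsequence, their states converge, uniformly in time, to a reduced state with $0<\lambda<1$, $d\ne0$ and $D\ge c$. This state satisfies (2) with the ideal operators and with $\pi'=\pi$. Write $E=E^\varepsilon$.

Along each counterexample, the shares are strictly positive and at most one, so they cannot grow geometrically. Inequalities (6) and (7) therefore imply that the limit satisfies, for all $z$, $s$ and $u$,
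$$E[R_{z1}\mid s]\le1,\qquad M\operatorname{diag}\big(E[R_{z2}\mid u,j]\big)_j\ \text{ has spectral radius at most }1.\tag{13}$$
We show that no such state exists.

**Step 1: the constraint from coordinate 1.** Exchanging the components if necessary, assume $a\ge0$. Nonnegativity of $\rho_{11}$ and $\rho_{21}$ gives $a\le2$. Write $\pi=\pi_{12}$ and $x=a(\pi-\lambda)=\lambda(1-\lambda)ad_2$. Both are functions of $(u,j)$. Then $D=1+sx$, so $|x|\le1-c$. Direct substitution gives
$$R_{11}=1+\frac{\pi_{21}d_2}{D},\quad R_{21}=1-\frac{\pi_{11}d_2}{D},\quad R_{12}=1+\frac{(1-\pi)as}{D},\quad R_{22}=1-\frac{\pi as}{D}.$$
Within a group $u$, equation (2) becomes
$$\pi=M(\pi+vH),\qquad v_j=\pi_j(1-\pi_j),\qquad H_j=E\!\left[\frac{as}{D}\,\middle|\,u,j\right]=a\,\frac{u\psi_j-x_j}{1-x_j^2}.\tag{14}$$

Suppose $a=0$. Then $\pi=M\pi$, so $d_2$ depends only on $u$. The first part of (13) forces $\sum_u(1+\varepsilon su)d_2(u)=0$ for both signs $s$. Hence $d=0$, a contradiction.

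So $a>0$. We have $\pi_{11}>0$ at $s=+1$ and $\pi_{21}>0$ at $s=-1$. Thus (13) gives $E[sd_2/D]\ge0$. Equivalently,
$$I_{+1}+I_{-1}\ge0,\qquad I_u=\sum_j\frac{x_j(\varepsilon u\mu_j-w_jx_j)}{1-x_j^2},$$
where $x_j$ is evaluated in group $u$. We will prove that each $I_u$ is negative.

The vector $\pi+vH$ consists of averaged posteriors, so it lies in $[0,1]^3$. Since $M$ is positive, there are two cases. Either all $\pi_j$ lie in $(0,1)$, or $\pi$ is identically 0 or identically 1 on the group.

**Step 2: a group containing both components.** The rows of $M$ are within a constant factor of each other. So (14) gives $\pi_j\le C\pi_0$ and $1-\pi_j\le C(1-\pi_0)$. Hence $v_j$ and $\pi_j-\pi_0$ are $O(v_0)$. Subtracting rows of (14),
$$\pi_j-\pi_0=\sum_l(M_{jl}-M_{0l})(\pi_l-\pi_0+v_lH_l).\tag{15}$$
The coefficients are $O(\varepsilon)$, so $\pi_j-\pi_0=O(\varepsilon v_0)$. Therefore $v_j=v_0(1+O(\varepsilon))$ and $x_j=x_0+O(\varepsilon)$.

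Applying $\nu^\top$ to (14) gives $\sum_j\nu_jv_jH_j=0$. Divide by $av_0/(1-x_0^2)$ and use (5) to get
$$\varepsilon uy_0=x_0(1+O(\varepsilon))+O(\varepsilon^2).$$
Thus $x_0=\varepsilon uy_0+O(\varepsilon^2)$, all $x_j$ are $O(\varepsilon)$, and $H_j=au\psi_j+O(\varepsilon)$. Substituting into (15) and multiplying by $a$,
$$x_j=\varepsilon u\big((1-\theta)y_0+\theta y_j\big)+O(\varepsilon^2),\qquad\theta=a^2v_0\in[0,1].$$
By (3),
$$I_u=\varepsilon^2\big((1-\theta)y_0+\theta\,\mu^\top y-y_0^2\big)+O(\varepsilon^3)<0.$$

**Step 3: a group containing one component.** Now $x$ is a nonzero constant on the group, and $I_u=x(\varepsilon u-x)/(1-x^2)$. Suppose $I_u\ge0$. Then $x$ has sign $u$ and $|x|\le\varepsilon$. For the absent component $z$,
$$E[R_{z2}\mid u,j]=1-uH_j\ge1-\tau\psi_j,\qquad \tau=\frac{a}{1-x^2}\in(0,3).$$
Take the positive vector $g=\mathbf 1-\tau M\psi$. By (5),
$$M\big((1-\tau\psi)g\big)=g-\tau M^2\psi+O(\tau^2\varepsilon^2)=g+\tau\big(\varepsilon|y_0|\mathbf 1+O(\varepsilon^2)\big).$$
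This exceeds $g$ in every entry. The spectral radius in (13) is therefore greater than one, a contradiction. So $I_u<0$ in this case too.

Both $I_u$ are negative, which contradicts Step 1. The error constants above do not depend on $c_1$ or $\lambda_0$, so the order in which we chose the constants is valid. ∎

### A.6 Proof of Lemma 6

Let $\mathcal N$ be the set of $p\in(0,1)^n$ whose orbit satisfies $\|d^t\|\le\varepsilon2^{-t}$ for all $t\ge0$. By Lemma 2, an orbit that never enters $\mathcal C$ eventually enters $\mathcal N$.

The Jacobian of $F$ at $p=\frac12\mathbf 1$ is $J$. Since $F$ is analytic on $(0,1)^n$, it is a local diffeomorphism outside a null set. Preimages of null sets under $F$ are therefore null. It remains to show that $\mathcal N$ is null.

Take two orbits starting in $\mathcal N$. Denote their differences at time $t$ by $\Delta$, and let $B=|\Delta a|+|\Delta b|$. Suppose that
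$$\|\Delta e\|+\varepsilon2^{-t}|\Delta\lambda|<\sqrt\varepsilon\,B.\tag{16}$$
On $\{\|d\|\le\varepsilon\}$, the derivative of $d'$ is $L^0+O(\varepsilon)$ with respect to $d$, and $O(\|d\|^2)$ with respect to $\lambda$. Hence
$$\Delta d'=L^0\Delta d+O(\varepsilon B),\qquad|\Delta\lambda'|\le(1+C\varepsilon)|\Delta\lambda|+CB.$$
It follows that $\|\Delta e'\|\le C\varepsilon B$ and $B'\ge(1-C\sqrt\varepsilon)B\ge\frac34B$. At time $t+1$, the left side of (16) is at most $(\frac12+C\sqrt\varepsilon)\sqrt\varepsilon B$, so (16) holds again. Then $B$ is bounded below by a positive multiple of $(3/4)^t$. This is impossible, because $B=O(2^{-t})$ for orbits starting in $\mathcal N$. So no pair of points in $\mathcal N$ satisfies (16) at time 0.

Fix $p\in\mathcal N$ and move in the direction $s-\bar s\mathbf 1$. The derivative of $\lambda$ is zero, and the derivative of $d$ is
$$\frac{(s,0,\dots,0)+O(\varepsilon)}{\lambda(1-\lambda)}.$$
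This derivative satisfies the strict inequality (16) at time 0. By differentiability, so do all sufficiently small displacements in an open cone of directions. These displaced points lie outside $\mathcal N$, so $p$ is not a density point of $\mathcal N$. By the Lebesgue density theorem, $\mathcal N$ is null. ∎
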